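# A sharp firing threshold for stable localized hallucinations in an exactly opponent two-hue model of visual cortex on a cylinder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faugeras, Song and Veltz found stable localized stripes numerically in their neural field model of color vision, after raising the firing threshold $\varepsilon$ and reducing the color disk to two opponent hues. We examine how far these two choices can be relaxed. The color kernel is assumed exactly opponent, the cortex is an infinite cylinder, and stability means spectral stability. We prove that no localized stationary solution is stable if $|\varepsilon|\le\ln(2+\sqrt3)$, and that this bound is sharp for two hues. For every larger threshold and every fixed circumference there is an interval of gains on which, for all sufficiently wide inhibition, infinitely many stable localized patterns coexist with a stable stationary front. The patterns have arbitrarily many stripes of both hues, at bounded spacing. The proof is variational and applies directly to the integral equation. On the full color disk the corresponding patterns exist, but they are unstable when the inhibition is wide enough. This follows from a lower bound on the energy of all stable localized solutions.

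## 1. Introduction

Neural fields describe the mean activity of a cortical area by an integro-differential equation [2]. Since the work of Ermentrout and Cowan [11], their stable stationary patterns have served as models of geometric visual hallucinations. Faugeras, Song and Veltz [12] brought color into this theory. In their model each point of the visual area V1 carries a disk of chromaticities, and the connectivity is the product of a Mexican hat in space and an opponent kernel in color.

The patterns constructed analytically in [12] are periodic and close to a bifurcation. The authors also computed a snaking branch of stable *localized* stripes. To obtain it they raised the firing threshold $\varepsilon$ to $2.9$, and to save memory they replaced the color disk by one of its diameters. How far can the threshold be lowered? Does stability survive when the other hues are restored?

The mechanism behind snaking is pinning [18, 9]. Over a whole interval of parameters the boundary between a pattern and the rest state does not move, so that patterns of arbitrarily large length coexist. The rigorous theory [6, 21, 7] treats the stationary problem as an ordinary differential equation in space. Gaussian kernels allow no such reduction.

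We study both questions for an exactly opponent color kernel on a cylindrical cortex. With two hues, a spectrally stable localized solution exists for some gain and some Mexican hat if and only if
$$|\varepsilon|>\ln(2+\sqrt3)\approx1.317 .$$
Above this value we construct a pinning interval of gains, provided that inhibition is wide enough compared with excitation and with the circumference. The interval does not shrink as the inhibition widens. With all hues, the lower bound on $\varepsilon$ still holds and the pinned patterns still exist, but for wide inhibition a twist of the hue destabilizes them.

Section 2 presents the model, and Section 3 proves the lower bound on the threshold (Theorem 2). Section 4 describes the color profiles of least energy. In Section 5 we minimize the energy with a bounded number of stripes, and in Section 6 we deduce the pinning interval (Theorem 10). Section 7 treats the full disk (Theorem 13). Section 8 compares the results with earlier work.

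## 2. The model

The cortex is $\Omega_s=\mathbb R\times(\mathbb R/\ell\mathbb Z)$, with points $r=(x,y)$. The value $\ell=\infty$ stands for the plane. Under the log polar retinotopic map, a pattern on the cylinder that is independent of $y$ is seen as a family of concentric rings.

The color space $\Omega_c$ carries its normalized Lebesgue measure. The potential $V$ is defined on $\Omega=\Omega_s\times\Omega_c$ and satisfies
$$\partial_tV=-V+2W\,\mathrm{Sig}(\gamma V-\varepsilon),\qquad \mathrm{Sig}(t)=\frac1{1+e^{-t}},\tag{1}$$
where $\gamma>0$ is the gain. The factor $2$, like any amplitude of $W$, can be absorbed in $\gamma$.

### 2.1. Connectivity kernel

Let $g_\beta$ be the centered Gaussian density on $\mathbb R$ of variance $\beta^2$, and put $g=g_1$. Let $K$ be the operator on $L^2(\Omega_c)$ with kernel $w_c$. We set
$$G_\beta U(r)=\int_{\mathbb R^2}g_\beta(x-x')\,g_\beta(y-y')\,KU(r')\,dr',\qquad W=G_1-G_\beta .$$
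This is the balanced Mexican hat of [12]. The range of excitation is the unit of length, and $\beta>1$ is the range of inhibition.

**Hypothesis 1.** The color kernel is exactly opponent. In the notation of [12], $\mu_c=\nu_c$ and $\alpha_c=\beta_c=:\alpha>0$.

This hypothesis is in force throughout. It gives the following two models.

- In the *two-hue model*, $\Omega_c=(-1,1)$, the opponent of $c$ is $-c$, and
$$w_c(c,c')=e^{-\alpha|c-c'|}-e^{-\alpha|c+c'|}.$$
- In the *full model*, $c=(\varrho,\varphi)\in(0,1)\times\mathbb R/\mathbb Z$ has opponent $(\varrho,\varphi+\frac12)$, and for some $\xi>0$
$$w_c=e^{-\xi|\varrho-\varrho'|}w_a(\varphi-\varphi'),\qquad w_a(\varphi)=e^{-2\pi\alpha|\varphi|}-e^{-2\pi\alpha(\frac12-|\varphi|)}\quad(|\varphi|\le\tfrac12).$$

**Remark 1.** The computations in [12] use $(\alpha_c,\beta_c,\mu_c,\nu_c)=(0.3,0.4,0.6,0.69)$, which is not exactly opponent. Our theorems do not cover these values.

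### 2.2. Positivity

We call a function *odd* if it changes sign when $c$ is replaced by its opponent, and *even* if it is unchanged. The operator $K$ vanishes on even functions and takes odd values.

On odd functions $K$ is positive and injective. Indeed, $e^{-\alpha|\cdot|}$ and $e^{-\xi|\cdot|}$ have positive Fourier transforms, and the Fourier coefficient of $w_a$ of odd index $n$ is $2\alpha(1+e^{-\pi\alpha})/(\pi(\alpha^2+n^2))$. A Fourier transform in $r$ then gives $G_1\ge G_\beta\ge0$, so $W\ge0$.

## 3. Stationary solutions and their stability

Put $b=\cosh\varepsilon$ and
$$f(t)=\mathrm{Sig}(t-\varepsilon)-\mathrm{Sig}(-t-\varepsilon)=\frac{\sinh t}{\cosh t+b}.\tag{2}$$
This is an increasing bijection from $\mathbb R$ onto $(-1,1)$, with $0<f'\le\frac12$. The function $H(s)=\int_0^sf^{-1}$ is continuous on $[-1,1]$ and satisfies $H''\ge2$. Moreover
$$H(s)=\frac{1+b}2s^2-\frac{(b-2)(1+b)^2}{24}s^4+O(s^6).\tag{3}$$

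A stationary solution of (1) is bounded and odd. It therefore has the form $V=Wu$, where
$$u=Tu:=f(\gamma Wu).\tag{4}$$
We also refer to $u$ as the solution, and call it *localized* if $0\ne u\in L^2(\Omega)$. We call it *stable* if the linearization of (1) on $L^2(\Omega)$ has no spectrum in the open right half-plane.

The linearization is triangular for the splitting into even and odd functions. Its diagonal blocks are $-\mathrm{Id}$ and $-\mathrm{Id}+\gamma WD$, where $D=1/H''(u)$. Since $WD$ is similar to $D^{1/2}WD^{1/2}$, stability is equivalent to
$$\gamma\langle\psi,W\psi\rangle\le\int H''(u)\psi^2\quad\text{for all odd }\psi\in L^2.\tag{5}$$

For odd $u\in L^2$ with values in $[-1,1]$, the usual energy [14, 5] is
$$E(u)=\int H(u)-\frac\gamma2\langle u,Wu\rangle.\tag{6}$$
From $H'(Tu)=\gamma Wu$, $H''\ge2$ and $W\ge0$ we get the concave-convex inequality [22]
$$E(u)-E(Tu)\ge\|u-Tu\|^2.\tag{7}$$

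**Theorem 2.** *If $\cosh\varepsilon\le2$, neither model has a stable localized solution, whatever $\gamma>0$, $\beta>1$ and $\ell\le\infty$.*

*Proof.* Let $u$ be such a solution. By (4), $u\to0$ uniformly as $|x|\to\infty$. Translating test functions to infinity in (5) gives $\gamma\|W\|\le1+b$. For $t>0$ and $b\le2$,
$$t(\cosh t+b)-(1+b)\sinh t=\sum_{n\ge1}\frac{2n-b}{(2n+1)!}\,t^{2n+1}>0 .$$
Thus $|f(t)|<|t|/(1+b)$ for $t\neq0$. Then (4) gives $\|u\|<\gamma\|Wu\|/(1+b)\le\|u\|$, which is absurd. ∎

The function (2) is the mean-field response of a spin-one system, and $b=2$ is its tricritical value [8]. Our main task is to show that stable localized solutions exist for every $b>2$. We shall use the following consequence of (5) twice.

**Proposition 3.** *Suppose that the inequality in (5) holds on a subspace of $L^2$ that is invariant under multiplication by bounded functions of $x$. Then, on that subspace,*
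$$\gamma\langle\psi,G_1\psi\rangle\le\int H''(u)\psi^2+2\gamma\|K\|\beta^{-2/3}\|\psi\|^2.\tag{8}$$

*Proof.* Add the inequalities for $\psi\cos px$ and $\psi\sin px$, and average over a centered Gaussian $p$ of variance $s^2$. This multiplies the kernel of $W$ by $e^{-s^2(x-x')^2/2}$. We have
$$\|g\,(1-e^{-s^2x^2/2})\|_{L^1}\le s^2/2,\qquad\|g_\beta\, e^{-s^2x^2/2}\|_{L^1}\le1/(s\beta).$$
Take $s=\beta^{-1/3}$ and apply Young's inequality. ∎

## 4. The color profiles of least energy

In Sections 4 to 6 we assume $b>2$. Unless stated otherwise, functions are independent of $y$ and integrals are taken per unit length in $y$.

In the two-hue model an odd function is determined by its restriction to $\mathcal C=(0,1)$. We use only the following properties: $\mathcal C$ has measure one, and $K$ is a positive injective operator on $L^2(\mathcal C)$ whose kernel is bounded, symmetric and strictly positive. Its largest eigenvalue $\lambda$ then has a bounded eigenfunction $\phi>0$ of norm one.

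We write $(\cdot,\cdot)$ and $|\cdot|_2$ for the inner product and norm of $L^2(\mathcal C)$, and put $|m|_K^2=(m,Km)$. The letters $C$ and $\nu$ denote positive constants that depend only on $K$ and $\varepsilon$ and may change from line to line.

Let $\mathcal M$ be the set of measurable functions $\mathcal C\to[-1,1]$. It is compact for the weak topology, which $|\cdot|_K$ metrizes. Define
$$\gamma_0=\inf_{0\ne m\in\mathcal M}\frac{2\int H(m)}{|m|_K^2},\qquad J(m)=\int H(m)-\frac{\gamma_0}2|m|_K^2 .$$
Then $J\ge0$, and $J$ is weakly lower semicontinuous. Since $H(s)\ge s^2$, we have $\gamma_0>0$. Testing with a small multiple of $\phi$ and using (3) gives $\gamma_0\lambda<1+b$. The zeros of $J$ are called *wells*.

We also need the nonnegative bounded function
$$j(m,m')=\tfrac12J(m)+\tfrac12J(m')+\tfrac{\gamma_0}4|m-m'|_K^2=\tfrac12\int\big(H(m)+H(m')\big)-\tfrac{\gamma_0}2(m,Km').\tag{9}$$
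Write $\vee$ and $\wedge$ for the pointwise maximum and minimum. Because the kernel of $K$ is positive, every well $z$ satisfies
$$j(m\vee z,m'\vee z)+j(m\wedge z,m'\wedge z)\le j(m,m').\tag{10}$$
For $m=m'$ the inequality is strict unless $m-z$ has one sign. Hence any two wells are pointwise ordered.

**Proposition 4.** *There is a well $z_0\ge0$ with $z_0\ne0$. There is also $\theta>0$ such that $J(m)\ge\nu|m|_2^2$ whenever $|(\phi,m)|\le\theta$.*

*Proof.* Consider any sequence $m_n\ne0$ with $J(m_n)=o(|m_n|_2^2)$. Along a subsequence, $v_n=m_n/|m_n|_2$ converges weakly to some $v$, and $|m_n|_2\to t$. Then
$$|m_n|_2^{-2}\int H(m_n)\to\frac{\gamma_0}2|v|_K^2 .$$
The left side is at least $1$, so $v\neq0$.

Suppose that $t=0$. Then $v_n1_{|m_n|\le\delta}\rightharpoonup v$ for every $\delta>0$, so the limit above is at least $\frac{1+b}2|v|_2^2$. This contradicts $\gamma_0\lambda<1+b$.

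Thus $m_n$ converges weakly to the nonzero well $tv$. This well is comparable with the well $0$, so it has one sign and $(\phi,tv)\ne0$. Applied to a minimizing sequence for $\gamma_0$, the argument produces $z_0$. It also shows that no such sequence can satisfy $(\phi,m_n)\to0$, which is the second assertion. ∎

In particular, every nonzero well $z$ satisfies $|(\phi,z)|>\theta$.

## 5. Minimization with a bounded number of stripes

We assume from now on that
$$\gamma=\gamma_0+\eta,\qquad0<\eta\le\eta_0,\qquad\beta\ge C_0\,\eta^{-3/2}.\tag{11}$$
Here $C_0$ is large and $\eta_0$ is small, both depending only on $K$ and $\varepsilon$. Constants written $C_*$ may also depend on $\beta$ and $\gamma$, but never on the number of stripes.

For $u:\mathbb R\to\mathcal M$ put
$$A_u(x)=(\phi,u(x)),\qquad E_0(u)=\iint g(x-x')\,j(u(x),u(x'))\,dx\,dx'.$$
When $A_u$ is continuous, the *stripes* of $u$ are the components of $\{|A_u|>\theta\}$. The *hue* of a stripe is the sign of $A_u$ on it.

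By (9), every $u\in L^2$ satisfies
$$E(u)=E_0(u)-\frac\eta2\langle u,G_1u\rangle+\frac\gamma2\langle u,G_\beta u\rangle,\qquad E_0(u)\ge\int J(u(x))\,dx.\tag{12}$$
The cost of a cut is measured by $B(u,v)=\gamma\langle u1_{x<0},W(v1_{x>0})\rangle$:
$$E(u1_{x<0}+v1_{x>0})=E(u1_{x<0})+E(v1_{x>0})-B(u,v),\qquad|B(u,v)|\le C\beta.\tag{13}$$
The kernel of $B$ is integrable. Every bilinear form with an integrable kernel is jointly weak-* continuous on the unit ball of $L^\infty$, a fact we use repeatedly.

### 5.1. The constrained problem

Let $I_0=[-\theta,\theta]$ and $I_{\pm1}=\pm[\theta,\infty)$. A *labelling* of $u$ is a compactly supported step function $\sigma:\mathbb R\to\{-1,0,1\}$ such that $A_u(x)\in I_{\sigma(x)}$ almost everywhere. Its *blocks* are the maximal intervals on which $\sigma=1$ or on which $\sigma=-1$. Their number is half the total variation of $\sigma$.

Let $\mathcal A_N$ be the set of square integrable $u:\mathbb R\to\mathcal M$ that have a labelling with at most $N$ blocks, and put
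$$F_N=\inf_{\mathcal A_N}E\le0 .$$

**Proposition 5.** *Let $u\in\mathcal A_N$, and let $S$ be the union of its blocks.*

*(a) We have $E(u)\ge\nu\|u1_{S^c}\|^2+\nu(|S|-C\beta N)_+-C\eta\beta N$.*

*(b) The sequence $F_N$ is subadditive. There is a number $\tau$ with $\nu\eta^{3/2}\beta\le\tau\le C\eta\beta$ such that*
$$0\le d_N:=F_N+\tau N\le C\beta\quad\text{for all }N .$$

*(c) If all the blocks of $u$ have the same sign, then $E(u)\ge-\tau N/2$.*

*Proof.* Put $\Gamma=g_{\beta/\sqrt2}$, so that $\langle u,G_\beta u\rangle\ge\lambda\|\Gamma*A_u\|^2$. For small $\eta_0$, (12) and Proposition 4 give
$$E(u)\ge\nu\|u1_{S^c}\|^2-C\eta|S|+\nu\|\Gamma*A_u\|^2.\tag{14}$$
Since $|A_u|\le1$, we have $|\Gamma*A_u|\ge\theta/2$ at every point of $S$ that is farther than $C\beta$ from the jumps of $\sigma$. There are at most $2N$ jumps, and (a) follows.

Truncating two functions and placing them far apart gives $F_{m+n}\le F_m+F_n$. Cutting after the $m$-th block gives $F_m+F_n\le F_{m+n}+C\beta$. By Fekete's lemma, $F_N/N$ has a limit $-\tau$ and $0\le d_N\le C\beta$. Part (a) gives $\tau\le C\eta\beta$.

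For the lower bound on $\tau$, take $v=z_0(1_{(0,L)}-1_{(-L,0)})\in\mathcal A_2$. It has mean zero in $x$, so $\langle v,G_\beta v\rangle\le CL^4/\beta^3$. Also $E_0(v)\le C$. Hence
$$E(v)\le C-\nu\eta L+CL^4/\beta^3 .$$
With $L=\beta\sqrt\eta$, condition (11) yields $\tau\ge-F_2/2\ge\nu\eta^{3/2}\beta$.

In case (c), $\theta\|\Gamma*1_S\|\le\|\Gamma*A_u\|+\|u1_{S^c}\|$. If the blocks have lengths $l_i$, then $\|\Gamma*1_S\|^2\ge\nu\sum_i\min(l_i^2/\beta,l_i)$. So (14) gives
$$E(u)\ge\sum_i\big(\nu\min(l_i^2/\beta,l_i)-C\eta l_i\big)\ge-C\eta^2\beta N .$$
This is at least $-\tau N/2$ when $\eta_0$ is small. ∎

**Proposition 6.** *Let $F_N'=\min_{0<n<N}(F_n+F_{N-n})$, with $F_1'=\infty$. Suppose that $u\in\mathcal A_N$ has $E(u)\le F_N+1$ and two consecutive blocks at distance $L$. Then $E(u)\ge F_N'-C_*/L$. Moreover, if $F_N<F_N'$, then $F_N$ is attained.*

*Proof.* Let $I$ be the gap between the two blocks. Since $u1_{I^c}\in\mathcal A_N$, Proposition 5(a) and (13) give
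$$\nu\|u1_I\|^2\le E(u1_I)\le1+C\beta .$$
Let $B_t$ be the value of $B$ for a cut of $u$ at the point $t$. Then
$$\int_I|B_t|\,dt\le C\iint(g+g_\beta)(x-x')\,\big|[x,x']\cap I\big|\,|u(x)|_2^2\,dx\,dx'\le C_*\big(1+\|u1_I\|^2\big).$$
Thus $|B_t|\le C_*/L$ for some $t\in I$. Cutting there proves the inequality.

Now let $F_N<F_N'$ and take a minimizing sequence $u_n$. Its gaps are bounded by the first part. Its blocks and its $L^2$ norms are bounded by Proposition 5(a). After translation and extraction, the end points of the blocks converge and $u_n\rightharpoonup u\in\mathcal A_N$.

Cut at $x=\pm R$, with $R$ large. The energy of the inner part is weakly lower semicontinuous, the cross term is continuous, and the energy of the outer part is nonnegative. Hence $F_N\ge E(u)-E(u1_{|x|>R})$. Let $R\to\infty$. ∎

### 5.2. Constrained minimizers are stationary solutions

A minimizer of $E$ on $\mathcal A_N$ is called *regular* if $F_{N+1}\ge F_N-2\tau$. This says that one more stripe would gain little energy. We first describe regular minimizers on the scale of the excitation.

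**Proposition 7.** *Let $u_n$ be regular minimizers for integers $N_n$ and for parameters that satisfy (11) with $\eta_n\to0$. Along a subsequence, $u_n\rightharpoonup u$ weak-\* and $A_{Tu_n}\to A_u$ in $C^1_{\rm loc}$. Either $u$ is a constant well, or $A_u'$ vanishes nowhere.*

*Proof.* Note that $\beta_n\to\infty$. Let $\sigma_n$ be labellings of the $u_n$. Let $u$ and $\bar u$ be weak-* limits of $u_n$ and of $u_n(\beta_n\,\cdot)$.

*Step 1: the inhibition tends to zero.* Let $I$ be a bounded interval. Put $p=u_n1_{\beta_nI}$ and $q=u_n-p$. Then $q\in\mathcal A_{N_n+1}$, so
$$2\tau_n\ge E(u_n)-E(q)=E(p)-\gamma_n\langle p,Wq\rangle\ge\gamma_n\langle p,G_{\beta_n}(\tfrac12p+q)\rangle-C\eta_n\beta_n|I|-C .$$
Divide by $\beta_n$ and use $\tau_n\le C\eta_n\beta_n$. With $P=g_{1/\sqrt2}*K^{1/2}$, the limit reads
$$\tfrac12\|P(\bar u1_I)\|^2\le-\langle\bar u1_I,G_1(\bar u1_{I^c})\rangle.\tag{15}$$

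The right side is bounded independently of $I$, so $P\bar u\in L^2$ by Fatou's lemma. The operator $P$ is injective on bounded functions. Hence the translates of $\bar u$ to $\pm\infty$ tend weak-* to zero, and the right side of (15) tends to zero as $I\uparrow\mathbb R$. It follows that $P\bar u=0$ and $\bar u=0$. Therefore
$$G_{\beta_n}u_n\to0\quad\text{and}\quad Wu_n\to G_1u\qquad\text{in }C^1_{\rm loc}(\mathbb R;L^2(\mathcal C)).$$

*Step 2: the limit has finite energy.* Let $I$ be a bounded interval and let $v:I\to\mathcal M$. Suppose that $\hat v_n=v1_I+u_n1_{I^c}$ belongs to $\mathcal A_{N_n}$ for infinitely many $n$. For these $n$,
$$0\ge E(u_n)-E(\hat v_n)=\int_{I\times\mathcal C}\big(H(u_n)-H(v)\big)-\frac{\gamma_n}2\big\langle(u_n-v)1_I,W(u_n+\hat v_n)\big\rangle .$$
We pass to the limit using Step 1 and the convexity of $H$. The result is
$$E_0(u;I)\le E_0(v1_I+u1_{I^c};I),\tag{16}$$
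where $E_0(\cdot\,;I)$ is the integral over pairs $(x,x')$ with at least one point in $I$.

Take for $v$ the constant well $sz_0$, where $s$ is the value of $\sigma_n$ just to the left of $I$ for infinitely many $n$. This replacement does not increase the variation of the labelling. The right side of (16) is then at most $C$. Hence $E_0(u)<\infty$.

*Step 3: the limit is an unconstrained minimizer.* The energy of $u$ in distant windows tends to zero. By (9), the compactness of $\mathcal M$ and the lower semicontinuity of $J$, there are wells $z_\pm$ and points $x_k^\pm\to\pm\infty$ such that
$$\int_{-R}^R|u(x_k^\pm+x)-z_\pm|_K^2\,dx\to0\quad\text{for every }R .$$
By (9) again, joining $u$ to the constant $z_\pm$ at $x_k^\pm$, in either order, costs $o(1)$ in $E_0$. Wells are ordered, so after a reflection we may assume $z_-\le z_+$.

Call $v:\mathbb R\to\mathcal M$ a *connection* if $v(x)=z_\pm$ for $\pm x>R$, for some $R$. Every connection can be replaced by one that is nondecreasing in $x$ and has no more energy, as in [1]. First replace $v$ by $(v\vee z_-)\wedge z_+$, using (10). Then rearrange each $v(\cdot,c)$ increasingly on $(-R,R)$. For fixed $h$ and $L>R+|h|$,
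$$\int_{\mathbb R} j(v(x),v(x+h))\,dx=\int_{-L}^Lj(v(x),v(x+h))\,dx .$$
In the second form of (9), the rearrangement preserves the integrals of $H$. By the Hardy–Littlewood inequality, it does not decrease any of the integrals $\int_{-L}^Lv(x,c)v(x+h,c')\,dx$. So it does not increase $E_0$.

Let $v$ be a nondecreasing connection. We claim that (16) applies to $v$ on $I=(x_k^-,x_k^+)$ when $k$ is large. The number $(\phi,z_\pm)$ lies in the interior of one of the intervals $I_s$, say $I_{s_\pm}$. Since $A_v$ is monotone, $v$ can be labelled on $I$ by a monotone step function going from $s_-$ to $s_+$.

For $k$ large and then $n$ large, the mean of $A_{u_n}$ on $(x_k^-,x_k^-+1)$ is interior to $I_{s_-}$. On that interval $\sigma_n$ must therefore take a value $\le s_-$ and a value $\ge s_-$. The same holds for $s_+$ on $(x_k^+-1,x_k^+)$. By the triangle inequality, inserting $v$ does not increase the variation of the labelling. This proves the claim.

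Letting $k\to\infty$ in (16) gives $E_0(u)\le E_0(v)$, first for nondecreasing connections and hence for all connections. If $w$ agrees with $u$ outside a bounded set, joining $w$ to $z_\pm$ at $x_k^\pm$ gives connections whose energies tend to $E_0(w)$. Thus $E_0(u)\le E_0(w)$.

*Step 4: the limit is monotone.* As in (7), replacing $u$ by $f(\gamma_0G_1u)$ on a bounded interval lowers $E_0$ unless the two functions agree there. Hence $u=f(\gamma_0G_1u)$. Together with Step 1, this gives the convergence of $A_{Tu_n}$. The second variation gives
$$\gamma_0\langle\psi,G_1\psi\rangle\le\int H''(u)\psi^2\quad\text{for all }\psi\in L^2 .$$

Since $\int g'=0$ and $\int g'^2/g=1$, the Cauchy–Schwarz inequality yields
$$|u'(x)|_2^2\le C\int g(h)\,|u(x-h)-u(x)|_K^2\,dh .$$
So $u'\in L^2$, and it solves $H''(u)u'=\gamma_0G_1u'$. Taking $\psi=|u'|$ gives $\langle|u'|,G_1|u'|\rangle\le\langle u',G_1u'\rangle$. The kernel of $G_1$ is strictly positive, so $u'$ has one sign. The equation for $u'$ then shows that it vanishes either identically or nowhere. In the first case $u$ is a well, because $E_0(u)<\infty$. ∎

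**Proposition 8.** *If $\eta_0$ is small enough, there is $\delta\in(0,\theta)$ with the following property. Every regular minimizer $u$ solves (4), is a local minimizer of $E$ in $L^2$, and satisfies*
$$|A_u'|\ge\delta\quad\text{wherever}\quad\big||A_u|-\theta\big|\le\delta.\tag{17}$$

*Proof.* We claim that the following holds when $\eta_0$ and $\delta$ are small. If $s=\pm1$ and $|A_{Tu}(x_0)-s\theta|\le\delta$, then

- $|A_{Tu}'|\ge\delta$ on $[x_0-2,x_0+2]$;
- the means of $A_u$ on $(x_0-1,x_0)$ and on $(x_0,x_0+1)$ lie strictly on opposite sides of $s\theta$.

Otherwise, take counterexamples with $\eta_n\to0$, $\delta_n\to0$ and $x_0=0$. Their limit in Proposition 7 has $|A(0)|=\theta$, so it is not a well. Hence $A'$ vanishes nowhere. Both properties then hold for large $n$, a contradiction.

By the claim, the points where $A_{Tu}=s\theta$ are transversal crossings, at mutual distance more than $2$. Each lies at distance less than $1$ from a jump of $1_{\sigma=s}$, where $\sigma$ labels $u$. Also $A_{Tu}\to0$ at infinity. So $Tu$ has at most as many stripes as $\sigma$ has blocks, and $Tu\in\mathcal A_N$. Now (7) forces $u=Tu$, and (17) follows.

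If $v$ is close to $u$ in $L^2$, then $A_{Tv}$ is close to $A_u$ in $C^1(\mathbb R)$. By (17), $Tv\in\mathcal A_N$. Hence $E(v)\ge E(Tv)\ge E(u)$. ∎

### 5.3. Attraction between a pattern and its mirror image

We now fix $\gamma$ and $\beta$. Minimizers could fail to exist for large $N$, because groups of stripes might repel each other. Opponency prevents this. Exchanging the two hues in one group reverses the sign of the quadratic interaction, and the quartic interaction of two tails is attractive when $b>2$.

**Proposition 9.** *There is $\kappa\in(0,\tau]$, independent of $N$, such that $F_{2N}\le2F_N-2\kappa$ whenever $\mathcal A_N$ has a nonzero regular minimizer.*

*Proof. Step 1: uniform decay.* Such a minimizer $u$ has at least one stripe, by Proposition 5(a). Translate it so that its last stripe ends at $0$. For $t\ge0$ we have $u1_{x<t}\in\mathcal A_N$, whence
$$\nu\|u1_{x>t}\|^2\le E(u1_{x>t})\le\gamma\langle u1_{x>t},W(u1_{x<t})\rangle .$$
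Since $g+g_\beta\le C_*e^{-|x|}$, this implies
$$\int_t^\infty|u|_2^2\,dx\le C_*\int_{-\infty}^te^{x-t}|u|_2^2\,dx .$$
In particular $\int_0^\infty|u|_2^2\le C_*$. Multiply by $e^{\mu t}$, with $0<\mu\le\frac12$, and integrate over $0<t<R$. We obtain
$$\frac1\mu\int_0^R(e^{\mu x}-1)|u|_2^2\,dx\le C_*\Big(1+\int_0^Re^{\mu x}|u|_2^2\,dx\Big).$$
For a small $\mu_0>0$, this bounds $\int_0^\infty e^{\mu_0x}|u|_2^2$ independently of $N$. By (4),
$$|u(x,c)|+|\partial_xu(x,c)|\le C_*e^{-\mu_0x/2}.\tag{18}$$

Let $\mathcal U$ be the weak-* closure of the set of these translated minimizers, for all $N$. It is compact. Its elements satisfy (4), (18) and $|A_u(0)|=\theta$, and they are uniformly bounded away from $\pm1$. By (4), convergence in $\mathcal U$ implies pointwise convergence.

*Step 2: reduction to an overlap integral.* Put $u^d(x)=u(d-x)$ and
$$\Delta(s,t)=\tfrac12H(s+t)+\tfrac12H(s-t)-H(s)-H(t),\qquad D_u(d)=\int\Delta(u,u^d).$$
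The function $\Delta$ is analytic for $|s|+|t|<1$, is even in each variable, and vanishes on both axes. Hence $|\Delta|\le C_*s^2t^2$ on compact subsets of this domain. By (3) and $b>2$, we also have $\Delta\le-\nu s^2t^2$ near the origin.

By (17) and (18), there is $d_*$, independent of $N$, such that $u\pm u^d\in\mathcal A_{2N}$ for every minimizer as above and all $d\ge d_*$. We may also require that $|u|+|u^d|$ stay away from $1$ for all $u\in\mathcal U$. The mean of the two energies $E(u\pm u^d)$ is $2E(u)+D_u(d)$, so
$$F_{2N}\le2F_N+D_u(d).$$
For fixed $d$, the map $u\mapsto D_u(d)$ is continuous on $\mathcal U$, by dominated convergence. By compactness, it suffices to show that each $u\in\mathcal U$ has $D_u(d)<0$ for some $d\ge d_*$.

*Step 3: the decay rate can always be improved.* Fix $u\in\mathcal U$, and translate it so that it is small on $x\ge0$. This only shifts the variable $d$. Put
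$$\Phi(\mu)=\int_0^\infty e^{\mu x}|u|_2^2\,dx .$$
We show that if $a>0$ and $\Phi(2a)<\infty$, then $\Phi(2a')<\infty$ for some $a'>a$.

Let $u_+=u1_{x>0}$ and $\rho=u_+-\gamma f'(0)Wu_+$. We have $Wu=O(e^{-ax})$ uniformly in $c$, and $f(t)=f'(0)t+O(t^3)$. Hence $\rho=O(e^{-3ax})$ as $x\to+\infty$, and $\rho$ has Gaussian decay as $x\to-\infty$. For $\operatorname{Re}\zeta<a$, the transforms $\hat v(\zeta)=\int e^{\zeta x}v\,dx$ satisfy
$$\Big(\mathrm{Id}-\gamma f'(0)\big(e^{\zeta^2/2}-e^{\beta^2\zeta^2/2}\big)K\Big)\hat u_+(\zeta)=\hat\rho(\zeta).$$

Since $K$ is compact, the inverse of this operator is meromorphic. It tends to the identity as $|\operatorname{Im}\zeta|\to\infty$ in any vertical strip. So $\hat u_+$ extends to $\operatorname{Re}\zeta\le2a$ with finitely many poles. By Plancherel's theorem, its $L^2$ norms on vertical lines stay bounded as $\operatorname{Re}\zeta\uparrow a$, so no pole lies on $\operatorname{Re}\zeta=a$. Thus $\hat u_+$ is holomorphic, with bounded $L^2$ norms on vertical lines, up to some $a'>a$. The Paley–Wiener theorem gives $\Phi(2a')<\infty$.

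*Step 4: conclusion.* Suppose that $D_u(d)\ge0$ for all $d$ larger than some $L>0$. Splitting the integral at $x=0$ and $x=d$ gives, for these $d$,
$$\int_0^d\!\int_{\mathcal C}u(x,c)^2\,u(d-x,c)^2\,dc\,dx\le C_*\int_d^\infty|u|_2^2\,dx .$$
Multiply the left side by $e^{\mu d}$ and integrate over $d>0$. The result is $\int_{\mathcal C}\big(\int_0^\infty e^{\mu x}u^2\,dx\big)^2dc$, which is at least $\Phi(\mu)^2$. Hence $\Phi(\mu)^2\le L^2e^{\mu L}+C_*\Phi(\mu)/\mu$, and so
$$\Phi(\mu)\le Le^{\mu L/2}+C_*/\mu\quad\text{whenever }\Phi(\mu)<\infty.\tag{19}$$

Consider the set of $\mu>0$ with $\Phi(\mu)<\infty$. It is nonempty by (18), open by Step 3, and closed by (19) and monotone convergence. So (19) holds for every $\mu>0$. Letting $\mu\to\infty$ shows that $u=0$ for $x>L/2$. But $Wu$ is analytic in $x$, so (4) gives $u\equiv0$. This is impossible, because $|A_u|$ takes the value $\theta$. ∎

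## 6. Localized hallucinations of arbitrary length

**Theorem 10.** *Consider the two-hue model with $\cosh\varepsilon>2$. There are positive constants $\gamma_0,\eta_0,C_0,\nu_0$, depending only on $\alpha$ and $\varepsilon$, with the following property. Let*
$$\gamma=\gamma_0+\eta,\qquad0<\eta\le\eta_0,\qquad\beta\ge C_0\,\eta^{-3/2},\qquad\ell\le\nu_0\,\beta^{1/3}.$$
*Then there are an integer $M$, a set $\mathcal N\subset\mathbb N$ of positive upper density, and stable localized solutions $u_N$, $N\in\mathcal N$, independent of $y$, such that:*

*(i) $u_N$ has exactly $N$ stripes. The stripes and the gaps between consecutive stripes have length at most $M$. Both hues occur among any $M$ consecutive stripes.*

*(ii) $u_N$ is a local minimizer of $E$ in $L^2$ among functions independent of $y$, and $E(u_N)\le-\nu_0\eta^{3/2}\|u_N\|^2$.*

*There is also a stable stationary front. It tends to $0$ as $x\to+\infty$ and has infinitely many stripes, which obey the bounds in (i).*

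*Proof. Step 1: $d_N\ge\kappa$ for all $N\ge1$.* We argue by induction. If $F_N=F_N'$, then $d_N=d_n+d_{N-n}$ for some $0<n<N$, and we are done. We are also done if $d_N\ge\tau$.

In the remaining case $F_N$ is attained, by Proposition 6. Moreover $F_N<0$ and $F_{N+1}\ge-\tau(N+1)>F_N-2\tau$. So the minimizer is nonzero and regular. Proposition 9 gives $0\le d_{2N}\le2d_N-2\kappa$.

*Step 2: construction.* Let $d_\infty=\liminf d_N$, which is finite. Choose $N_0\ge2$ such that $d_n>d_\infty-\kappa/16$ and $F_n\le-\tau n/2$ for all $n\ge N_0/2$. Put
$$\mathcal N=\{N\ge N_0:\ d_N<d_\infty+\kappa/4\}.$$
Let $N\in\mathcal N$. In any splitting of $N$, one part is at least $N_0/2$. So Step 1 gives $F_N'\ge F_N+\kappa/2$. By Proposition 6 there is a minimizer $u_N$, and its gaps are at most $2C_*/\kappa$.

Since $d_{N\pm1}>d_N-\kappa/2$, we have $F_{N+1}\ge F_N-2\tau$ and $F_{N-1}>F_N$. By Proposition 8, $u_N$ is a solution and a local minimizer. It has exactly $N$ stripes.

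Erasing a stripe $I$ cannot lower the energy, so $E(u_N1_I)\le C\beta$. Proposition 5(a), with one block, then gives $|I|\le C\beta$. If $m$ consecutive stripes have the same hue, cut on both sides of them. Proposition 5(b) and (c) give $F_N\ge-\tau N+\tau m/2-C\beta$, so $m\le C\beta/\tau$. This proves (i).

Proposition 5(a) also gives $\|u_N\|^2\le C\beta N$. With $F_N\le-\tau N/2$ and $\tau\ge\nu\eta^{3/2}\beta$, this proves (ii).

*Step 3: density.* The unit ball of $L^\infty$ is weak-* compact. It can therefore be divided into a finite number $Q$ of cells $Z$ such that $B$ oscillates by at most $\kappa/32$ on each $Z\times Z$.

Take any of the infinitely many $N\in\mathcal N$ with $d_N<d_\infty+\kappa/16$. Let $v_i$ be the translate of $u_N$ whose $i$-th stripe ends at $0$. If $v_i$ and $v_{i+m}$ lie in the same cell, exchange their restrictions to $x>0$. The new functions belong to $\mathcal A_{N-m}$ and $\mathcal A_{N+m}$. By (13),
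$$d_{N-m}+d_{N+m}\le2d_N+\kappa/16 .$$
Hence $d_{N-m}<d_\infty+\kappa/4$. Some cell contains at least $N/Q$ of the $v_i$. So $\mathcal N$ has at least $N/Q-N_0$ elements in $[1,N]$.

*Step 4: stability on the cylinder.* Expand the test function in (5) in Fourier modes $e^{iqy}$. For $q=0$, inequality (5) follows from local minimality. So (8) holds for functions independent of $y$.

On a mode with $|q|\ge2\pi/\ell$, the operator $W$ acts as
$$e^{-q^2/2}G_1-e^{-\beta^2q^2/2}G_\beta\le e^{-q^2/2}G_1 .$$
By (8) and $H''\ge2$, inequality (5) holds on this mode when $q^2/2\ge\gamma\lambda\beta^{-2/3}$. This is the case if $\nu_0$ is small.

*Step 5: the front.* Translate $u_N$ so that its last stripe ends at $0$, and take a limit in $\mathcal U$ as $N\to\infty$. The limit solves (4) and satisfies (18). The functions $A_{u_N}$ converge in $C^1_{\rm loc}$, so (17) preserves the bounds in (i). Inequality (5) passes to the limit by dominated convergence. ∎

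**Corollary 11.** *Fix $\alpha>0$ and $\ell<\infty$. The two-hue model has a stable localized solution for some $\gamma$ and $\beta$ if and only if $|\varepsilon|>\ln(2+\sqrt3)$. In that case, for all sufficiently large $\beta$, the conclusions of Theorem 10 hold at every gain in $[\gamma_0+\eta_0/2,\gamma_0+\eta_0]$.*

*Proof.* Combine Theorems 2 and 10. ∎

## 7. The full color disk

The patterns of Theorem 10 have lower energy per unit length than the rest state, by a margin independent of $\beta$, and yet they do not spread. We show that no stable solution of the full model has such a margin when $\beta$ is large. We need an identity of Pohozaev type. Related identities for nonlocal equations are given in [5].

**Proposition 12.** *In either model, every localized solution satisfies*
$$E(u)=\frac\gamma2\big\langle\partial_xu,(G_1-\beta^2G_\beta)\partial_xu\big\rangle.\tag{20}$$

*Proof.* By (4), $\partial_xu\in L^2$. Let $w_s$ be the spatial kernel of $W$. Put $\chi_R(x)=R\chi(x/R)$, where $\chi\in C_c^\infty$ and $\chi(x)=x$ near $0$.

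Multiply $H'(u)=\gamma Wu$ by $\chi_R\partial_xu$ and integrate by parts. Since $\partial_xw_s$ is antisymmetric,
$$\int\chi_R'H(u)=\gamma\langle\chi_R'u,Wu\rangle+\frac\gamma2\iint\big(\chi_R(x)-\chi_R(x')\big)\,\partial_xw_s(r-r')\,\big(u(r),Ku(r')\big)\,dr\,dr'.$$
As $R\to\infty$, dominated convergence gives $E(u)=\frac\gamma2\langle u,\partial_x(xw_s)*Ku\rangle$. Finally, $(xg_\beta)'=-\beta^2g_\beta''$. ∎

**Theorem 13.** *Consider the full model.*

*(a) There is $C_1$, depending only on $\alpha$ and $\xi$, such that for all $\varepsilon$, $\gamma>0$, $\beta>1$ and $\ell\le\infty$, every stable localized solution satisfies*
$$E(u)\ge-C_1\,\gamma(1+\gamma^2)\,\beta^{-1/2}\|u\|^2 .$$

*(b) Let $\cosh\varepsilon>2$. Theorem 10 holds for the equation restricted to functions invariant under $\varphi\mapsto-\varphi$, with constants that also depend on $\xi$. There is $C_2=C_2(\alpha,\xi,\varepsilon)$ such that, if in addition $\beta\ge C_2\eta^{-3}$, all the resulting solutions $u_N$ are unstable in the unrestricted equation.*

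*Proof.* (a) Here $C$ depends only on $\alpha$ and $\xi$. Put $\psi=\partial_\varphi u$. Since $w_a$ is Lipschitz and $f'\le\frac12$, equation (4) gives $\|\psi\|\le C\gamma\|u\|$. By invariance under hue rotations, $H''(u)\psi=\gamma W\psi$. Inserting this in (8), we find
$$\langle\psi,G_\beta\psi\rangle\le2\|K\|\beta^{-2/3}\|\psi\|^2 .$$
The function $u$ contains only odd harmonics in $\varphi$. Hence
$$4\pi^2\langle u,G_\beta u\rangle\le\langle\psi,G_\beta\psi\rangle\le C\gamma^2\beta^{-2/3}\|u\|^2 .$$

For $\Lambda\ge2$ and $t\ge0$ we have $te^{-t/2}\le\Lambda e^{-t/2}+\Lambda e^{-\Lambda/2}$. Apply this with $t=\beta^2|k|^2$, where $k$ is the spatial frequency. It gives
$$\beta^2\langle\partial_xu,G_\beta\partial_xu\rangle\le\Lambda\langle u,G_\beta u\rangle+\Lambda e^{-\Lambda/2}\|K\|\,\|u\|^2 .$$
Take $\Lambda=2+2\ln\beta$, so that $\Lambda\beta^{-2/3}\le C\beta^{-1/2}$. The result follows from (20) and $G_1\ge0$.

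(b) An odd function that is invariant under $\varphi\mapsto-\varphi$ is determined by its restriction to $\mathcal C=(0,1)\times(0,\frac14)$. We give $\mathcal C$ its normalized measure. There the kernel of $K$ is a positive multiple of
$$e^{-\xi|\varrho-\varrho'|}\big(w_a(|\varphi-\varphi'|)-w_a(\tfrac12-\varphi-\varphi')\big).$$
This is strictly positive, because $w_a$ decreases strictly on $[0,\frac12]$ and $|\varphi-\varphi'|<\frac12-\varphi-\varphi'$. So Sections 4 to 6 apply without change. When $\beta\eta^3$ is large, the energy bound in Theorem 10(ii) is incompatible with (a). ∎

**Remark 14.** The solutions of Theorem 10 need some bound on $\ell$, even with two hues. Test (5) on the mode $e^{iqy}\partial_xu_N$. By (20), the left side exceeds the right side by $-q^2E(u_N)+O(q^4)$. This is positive for small $q\ne0$, so $u_N$ is unstable on sufficiently wide cylinders.

## 8. Conclusion

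Under exact opponency, the threshold used in [12] can be lowered to any value above $\ln(2+\sqrt3)$ and no further, if one keeps two hues and may widen the inhibition. The reduction to two hues is essential for the patterns constructed here, since for wide inhibition they are unstable on the full disk.

Localized states of neural fields have been analyzed for kernels that reduce the problem to a fourth-order differential equation [16, 13], and for a Heaviside firing rate with spatially modulated connectivity [4]. Snaking in the integral equation itself has been computed in [19, 12]. For differential equations, snaking follows from hypotheses on patterned fronts [6, 21]. These hypotheses have been verified with computer assistance for the Swift–Hohenberg and Gray–Scott equations [7]. Theorem 10 needs no hypothesis on fronts and includes stability. We know of no earlier proof of a pinning interval for a translation-invariant neural field with Gaussian kernels.

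The closest methods are those of Kalies, Kwapisz and VanderVorst [15], who minimize fourth-order energies in homotopy classes, and of Ren and Wei [20], who obtain local minimizers with a given number of interfaces under long-range repulsion on a bounded interval. Here the domain is unbounded, and one choice of parameters serves for infinitely many $N$. Proposition 6 is a concentration-compactness argument [17], and the exchange of half-lines comes from Aubry–Mather theory [3]. The instability in Section 7 is akin to the passage from Ising walls to Bloch walls [10].

Several questions remain open. We have not shown that the solutions $u_N$ lie on one connected snaking branch, or that every $N$ occurs. The constants in Theorem 10 are not explicit, so it does not cover the ratio $\beta=1.9$ of the snaking computation in [12]. Finally, we have not decided whether the bound of Theorem 2 is also sharp on the plane or for the full color disk.
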